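# Legacy Net Metering for Growing Energy Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy community that prices electricity at its marginal value is efficient and stable while its membership is fixed, but a later admission can erase the benefit for which an earlier member joined. We determine exactly how much stability must be given up to prevent this. Members join one at a time and none leaves. They are price takers with known concave utilities, random renewables, and storage, and their benefits are expected gains over standalone net energy metering (NEM).

For each $\kappa\in[0,1]$ we give a mechanism, Legacy NEM, that is welfare optimal and profit neutral and uses no information about future members. Each newcomer receives at least a fraction $\kappa$ of the gain it adds, and no member ever falls below its entry benefit. Every coalition receives at least the fraction
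$$\alpha^*(\kappa)=1-\max_{0\le s\le1}e^{-s}\big(\kappa+(1-\kappa)s\big)$$
of the gain it could obtain by seceding. In particular, $\alpha^*(0)=1-1/e$. No larger fraction can be guaranteed, even without storage and with all arrivals known in advance.

The guarantee extends to every zero-normalized totally balanced game, and we show that one shared battery generates all such games. If no admission may lower any benefit at all, the best fraction for a profit-neutral online mechanism with at most $N\ge3$ members is $1/2$ without storage and $1/(N-1)$ with storage.

## I. Introduction

We study how an energy community should share its gains while it is admitting members. The community pools flexible demand, renewable generation, and battery energy storage systems (BESS) behind one meter. The distribution system operator (DSO) bills that meter under a NEM tariff whose buy rate is at least its sell rate, so pooling creates a gain.

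For a fixed membership without storage, the Dynamic NEM (D-NEM) mechanism of Alahmed and Tong [1] settles how to share this gain. A single price, set by aggregate supply and demand, maximizes welfare, balances the operator's budget, and leaves no coalition better off outside. Their group rationality theorem also shows that a community gains in total when it is absorbed into a larger one. They leave the evolution of the membership open.

A gain in total does not protect individuals. A solar owner who joins a community of consumers is paid the retail rate under D-NEM. Once enough other solar owners have joined, it is paid the export rate and gains nothing from membership. A household that invests on the strength of its entry benefit will want that benefit preserved, much as regulators preserve legacy terms for existing NEM customers.

Such promises compete with stability. Money owed to early members cannot be paid to those whose resources have since become scarce, and those members can leave together. The operator must also make each promise before knowing who will join next. This paper finds the exact trade-off and a mechanism that attains it.

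### A. Related Work

Stable allocations for a fixed community are given in [1]–[3]. Threshold pricing has been extended to operating envelopes [4] and deferrable demands [5]. The underlying fact, that dual prices give core allocations, is due to Shapley and Shubik [6] and Owen [7]. Kalai and Zemel [8] characterized totally balanced games as minima of additive games, and the nonnegative ones as flow games.

A second line of work concerns changing populations. Sprumont [9] introduced population monotonic schemes, under which no payoff falls when any coalition grows. They need not exist in market games, and even approximate versions can be poor in cost sharing [10]. Entry monotonicity has been studied for risk-sharing pools [11], and nondecreasing shares under sequential arrival have been studied with early-arrival incentives as the goal [12].

The third line is online covering. If payoffs may never fall and the operator is subsidized, satisfying all coalitions is an online covering problem, whose competitive ratio is logarithmic in general [13]. For bipartite matching games, Wang and Wong [14] obtain $e/(e-1)$ when one side arrives online and about $1.901$ when both do. Lu, Xiao, and Fang [15] proved the latter optimal. We require only that payoffs stay above their *entry* values, and we obtain $e/(e-1)$ for all zero-normalized totally balanced games and all arrival orders. We know of no earlier work that determines the stability attainable under this requirement.

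Our proof borrows the exponential density of randomized ski rental [16], [17] and the be-the-leader inequality [18]. Our converse adapts the ski-rental lower bound. The new step is Lemma 2, which reduces an arbitrary market, with prices of any dimension, to a rent-or-buy problem in one variable.

### B. Summary of Results and Contributions

Under the model of Sec. II (single admissions, no departures, known convex resources, and expected benefits), we establish the following.

1. Legacy NEM preserves every entry benefit, gives each newcomer at least a fraction $\kappa$ of its contribution, and gives every coalition at least $\alpha^*(\kappa)$ of its own gain. It is profit neutral and schedules storage optimally (Theorem 1).
2. The curve $\alpha^*$ is optimal for every $\kappa$ (Theorem 2). Thus neither storage nor ignorance of future members lowers the worst-case guarantee.
3. Every zero-normalized totally balanced game is the gain game of a community with one shared BESS, over a sufficiently long horizon (Theorem 3).
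4. Forbidding every decrease in benefits is far more costly. Under profit neutrality, the optimal online guarantee is $1/2$ without storage and $1/(N-1)$ with it (Theorem 4).

### C. Notations and Nomenclature

We write $[n]=\{1,\dots,n\}$, $[z]^+=\max\{z,0\}$, $[z]^-=\max\{-z,0\}$, and $x(S)=\sum_{i\in S}x_i$. A *core vector* of a game $v$ on a set $R$ is a vector $y$ with $y(R)=v(R)$ and $y(S)\ge v(S)$ for all $S\subseteq R$. The game is *totally balanced* if every nonempty $R$ has a core vector. It is *zero-normalized* if $v(\{i\})=0$ for all $i$.

| Symbol | Description |
|---|---|
| $\alpha,\ \kappa$ | Guaranteed fractions for coalitions and for newcomers |
| $\Delta_n$ | Gain added by member $n$ |
| $\ell_i$ | Legacy (entry) benefit of member $i$ |
| $p^n$ | Welfare-optimal price of community $[n]$ |
| $\phi_i(p)$ | Benefit of member $i$ as a price taker at price $p$ |
| $v(S),\ v_n$ | Gain of coalition $S$ and of community $[n]$ |
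| $x_i^n$ | Benefit of member $i$ in community $[n]$ |

## II. Growing Energy Community Model

Members are numbered in order of admission. Each membership is evaluated over the same representative horizon $t=0,\dots,T-1$, from prescribed initial states of charge. All parties share one information filtration, and all schedules and prices are adapted to it. As in [1], there are no network constraints. The operator knows the data of current members only.

### A. Member Resources

Member $i$ has bounded, adapted renewable generation $g_{it}$. It chooses a consumption bundle $\boldsymbol d_{it}$ in a compact box and has a continuous concave utility $U_{it}$.

It also brings storage of capacity $E_i\ge0$, with charging and discharging efficiencies $\tau_i,\rho_i\in(0,1]$. Let $u_{it}$ be the change in its stored energy. This change lies in a compact interval containing zero and must keep the state of charge in $[0,E_i]$. With salvage rate $\gamma$, the member's net consumption and expected reward are
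$$z_{it}=\mathbf 1^\top\boldsymbol d_{it}+\frac{[u_{it}]^+}{\tau_i}-\rho_i[u_{it}]^--g_{it},\qquad R_i=\mathbb E\sum_t\big(U_{it}(\boldsymbol d_{it})+\gamma u_{it}\big).$$

This includes a central BESS in which members hold proportional shares of capacity and power. The metered draw of a battery is convex and positively homogeneous in $u$, so dispatching such shares pro rata loses nothing.

### B. Coalition Gains and Community Prices

The DSO charges $P_t^{\rm NEM}(z)=\pi_t^+[z]^+-\pi_t^-[z]^-$, where $0\le\pi_t^-\le\pi_t^+$. The optimal welfare and the *gain* of a coalition $S$ are
$$W(S)=\max\Big\{\sum_{i\in S}R_i-\mathbb E\sum_tP_t^{\rm NEM}\Big(\sum_{i\in S}z_{it}\Big)\Big\},\qquad v(S)=W(S)-\sum_{i\in S}W(\{i\}).$$
Set $v_n=v([n])$ and $\Delta_n=v_n-v_{n-1}$. Note that $v_0=v_1=0$.

Let $\mathcal P$ be the set of adapted price processes with $p_t\in[\pi_t^-,\pi_t^+]$. At a price $p\in\mathcal P$, the benefit of member $i$ over its optimal standalone operation is
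$$\phi_i(p)=\max\Big\{R_i-\mathbb E\sum_tp_tz_{it}\Big\}-W(\{i\}).$$

The following lemma is standard duality in the manner of [6], [7].

**Lemma 1 (Price representation).** *The set $\mathcal P$ is convex and weakly compact in $L^2$. Each $\phi_i$ is nonnegative, convex, and weakly lower semicontinuous, and*
$$v(S)=\min_{p\in\mathcal P}\sum_{i\in S}\phi_i(p).\tag{1}$$
*At any minimizing price, a welfare-optimal schedule of $S$ maximizes the surplus of each of its members, and their energy payments sum to the DSO's bill almost surely.*

*Proof:* See the Appendix. ∎

Let $p^n$ minimize (1) for $S=[n]$. Without storage, the D-NEM price is such a minimizer.

### C. Axiomatic Admission Rules

An *admission mechanism* chooses benefits $x^n=(x_1^n,\dots,x_n^n)$ from the data of members $1,\dots,n$. We ask that the following hold for every $n$.

**Axiom 1 (Profit neutrality).** $x^n([n])=v_n$.

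Any such vector can be implemented by posting $p^n$ and giving member $i$ the fixed credit $x_i^n-\phi_i(p^n)$. The credits sum to zero and do not affect scheduling. By Lemma 1, welfare is maximal and the operator breaks even almost surely.

**Axiom 2 ($\alpha$-group rationality).** $x^n(S)\ge\alpha\,v(S)$ for every $S\subseteq[n]$.

For singletons this reads $x_i^n\ge0$, so individual rationality is exact for every $\alpha$. A larger coalition has no reason to secede if doing so would cost it a fraction $1-\alpha$ of its gain.

**Axiom 3 (Grandfathering).** $x_i^n\ge x_i^i$ for every $i\le n$.

**Axiom 4 ($\kappa$-entry share).** $x_n^n\ge\kappa\Delta_n$.

Axiom 4 prevents the operator from making Axiom 3 cheap by offering newcomers nothing. Since $\sum_{i<n}\phi_i(p^n)\ge v_{n-1}$ by (1), we have
$$0\le\phi_n(p^n)\le\Delta_n.\tag{2}$$
Axioms 3 and 4 therefore secure, permanently, at least a fraction $\kappa$ of what marginal pricing would have given the member on entry.

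## III. Legacy NEM Policy and Properties

Carrying out the maximization in the definition of $\alpha^*$ gives
$$\alpha^*(\kappa)=\begin{cases}1-(1-\kappa)\exp\Big(-\dfrac{1-2\kappa}{1-\kappa}\Big),&0\le\kappa\le\frac12,\\[2mm]1-\kappa,&\frac12\le\kappa\le1.\end{cases}\tag{3}$$

### A. Legacy NEM

**Legacy NEM.** *Fix $\kappa$ and let $\alpha=\alpha^*(\kappa)$. When member $n$ joins, the legacy benefits $\ell_1,\dots,\ell_{n-1}$ are on record. The operator computes a solution $(\ell_n,q^n)$ of*
$$\begin{aligned}\underset{\ell\in\mathbb R,\ q\in\mathcal P}{\text{minimize}}\quad&\ell\\ \text{subject to}\quad&\ell\ge\kappa\Delta_n,\qquad \ell\ge\alpha\phi_n(q),\\&\ell+\sum_{i<n}\max\{\alpha\phi_i(q),\ell_i\}\le v_n.\end{aligned}\tag{4}$$
*The newcomer receives $x_n^n=\ell_n$. Each incumbent $i$ receives $\max\{\alpha\phi_i(q^n),\ell_i\}$ plus an equal part of the slack in the last constraint. Energy is priced at $p^n$, and the benefits are delivered through fixed credits.*

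*1) Structural properties.* The policy uses two prices. The posted price $p^n$ coordinates consumption and storage, while the accounting price $q^n$ certifies stability. Program (4) is convex and involves no enumeration of coalitions. It is finite-dimensional when uncertainty is described by a finite scenario tree. The history enters through one number per member.

*2) Intuition.* Paying each member the larger of its current and entry benefits under marginal pricing costs at most $2v_n$, by (2). Halving these payments shows that $\alpha=1/2$ is easy.

To do better, the operator must value a scarce newcomer at a price that anticipates its resource becoming abundant. Such a price raises what is owed to the other members, but only until the next admission. Program (4) accepts as much of this temporary cost as the budget allows in order to reduce the permanent commitment. The difficulty is to show that the accumulated commitments never make (4) infeasible.

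### B. Stability under Legacy NEM

**Theorem 1 (Stability with grandfathering).** *For every $\kappa\in[0,1]$, every community of Sec. II, and every admission order, program (4) has a solution at every admission. Legacy NEM satisfies Axioms 1–4 with $\alpha=\alpha^*(\kappa)$.*

*Proof:* See the Appendix. ∎

The proof uses no property specific to electricity.

**Corollary 1 (General games).** *Let $v$ be a zero-normalized game in which every prefix $[n]$ has a core vector, as holds when $v$ is totally balanced. In Legacy NEM, replace $(\phi_i(q))_{i\le n}$ by a variable $y$ subject to $y(S)\ge v(S)$ for all $S\subseteq[n]$. The resulting rule uses only the game on the current players and satisfies Axioms 1–4 with $\alpha=\alpha^*(\kappa)$.*

*Proof:* See the Appendix. ∎

### C. Optimality of Legacy NEM

**Theorem 2 (Converse).** *Let $\kappa\in[0,1]$ and $\alpha>\alpha^*(\kappa)$. There is a community with one interval, no storage, and deterministic inflexible members, together with an admission order, for which no sequence of benefit vectors satisfies Axioms 1–4. This remains true if Axiom 1 is weakened to $x^n([n])\le v_n$.*

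*If identical members must also receive equal benefits, the same conclusion holds for every $\alpha>0$.*

*Proof:* See the Appendix. ∎

Theorem 2 concerns one fixed order, so knowing the future cannot improve (3). Its last statement shows that the uniform payment axiom of [1] cannot be kept in full. Legacy NEM keeps a uniform energy price and confines the dependence on seniority to the fixed credits.

The two theorems also give the cost of exact stability. Take $\kappa=0$ and divide all benefits by $1-1/e$. Grandfathering and exact group rationality then hold with an outside subsidy of $v_n/(e-1)\approx0.582\,v_n$. No smaller multiple of $v_n$ suffices for all communities, since rescaling would contradict Theorem 2.

## IV. The Role of BESS

### A. Games Generated by a Shared BESS

One might hope that a community with a single battery has enough structure to avoid the difficulties of general market games. It does not.

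**Theorem 3 (Universality of one BESS).** *Fix efficiencies $\tau,\rho\in(0,1]$. Every zero-normalized totally balanced game on $N$ players is the gain game of a community with deterministic inflexible members, a flat tariff, and equal shares of one BESS with these efficiencies. The construction uses at most $2^{N+1}$ intervals, zero export and salvage rates, and power limits that allow a full charge or discharge in one interval.*

*Proof:* See the Appendix. ∎

Conversely, every gain game is zero-normalized and, by (1), totally balanced. The gain games of communities with storage are therefore exactly these games.

### B. Protection Against Every Loss

Axiom 3 allows a benefit to rise and then fall back toward its entry level. A community that requires unanimous consent to each admission may want more.

**Axiom 3′ (No losers).** $x_i^{n+1}\ge x_i^n$ for every $i\le n$.

**Theorem 4 (Stability without losers).** *Consider communities of at most $N\ge3$ members, over arbitrary horizons, and admission mechanisms that do not know future members. The largest $\alpha$ for which Axioms 1, 2, and 3′ can always be satisfied is $1/2$ if there is no storage, and $1/(N-1)$ if storage is allowed.*

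*Proof:* See the Appendix. ∎

With storage and profit neutrality, protection against every loss leaves almost no worst-case stability in a large community. Protection of entry benefits leaves $1-1/e$ at every size.

## V. Numerical Illustration

The curve (3) is flat at $\kappa=0$, so a moderate entry share costs little stability.

| $\kappa$ | 0 | 0.10 | 0.25 | 0.40 | 0.50 | 0.75 |
|---|---|---|---|---|---|---|
| $\alpha^*(\kappa)$ | 0.632 | 0.630 | 0.615 | 0.570 | 0.500 | 0.250 |

For an example, take one interval with $\pi^+-\pi^-=1$ and $\kappa=1/4$. Four unit consumers join, followed by five unit producers. At a price $q$, a producer's benefit is $q-\pi^-$ and a consumer's is $\pi^+-q$. The consumers have zero legacy benefits, and (4) gives the following.

| Producer admitted | 1st | 2nd | 3rd | 4th | 5th |
|---|---|---|---|---|---|
| Community gain | 1 | 2 | 3 | 4 | 4 |
| Newcomer's legacy benefit | 0.487 | 0.315 | 0.250 | 0.250 | 0 |
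| First producer's D-NEM benefit | 1 | 1 | 1 | in $[0,1]$ | 0 |

Under D-NEM, the fifth admission removes the first producer's entire benefit. Under Legacy NEM, that producer keeps at least $0.487$. The commitments total $1.302$, which leaves enough to give each consumer the required $0.615$.

## VI. Conclusion

We determined the exact trade-off between grandfathering and coalitional stability in a community that admits members one at a time. One convex program per admission attains it, with optimal scheduling and a balanced budget, and the guarantee does not depend on the community's size, the horizon, or the presence of storage.

Our guarantees concern expected benefits, and they assume price-taking members with known data. Departures can lower the community's gain below its commitments and are not covered. Strategic reporting and strategic timing of entry also remain open.

## Appendix: Proofs

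### Proof of Lemma 1

Let $\sigma$ denote a feasible schedule of $S$, and put
$$\mathcal L(\sigma,p)=\sum_{i\in S}\Big(R_i-\mathbb E\sum_tp_tz_{it}\Big).$$
Since $P_t^{\rm NEM}(z)=\max_{p_t\in[\pi_t^-,\pi_t^+]}p_tz$ and net consumption is adapted, $W(S)=\max_\sigma\min_p\mathcal L$.

The sets of schedules and prices are convex, closed, and bounded in $L^2$, hence weakly compact. The function $\mathcal L$ is affine and weakly continuous in $p$. It is concave in $\sigma$, because $z_{it}$ is convex and $p_t\ge0$. It is also norm continuous in $\sigma$, and therefore weakly upper semicontinuous.

Sion's theorem [19] allows the maximum and minimum to be exchanged for a function on a product of compact convex sets that is concave and upper semicontinuous in one argument, and convex and lower semicontinuous in the other. After the exchange, the maximization separates over members, which gives (1).

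Taking $S=\{i\}$ gives $\min_p\phi_i(p)=0$. As a supremum of weakly continuous affine functions, $\phi_i$ is convex and weakly lower semicontinuous.

Finally, an optimal schedule and a minimizing price form a saddle point. The schedule therefore maximizes each member's term of $\mathcal L$, and the price satisfies $p_t\sum_iz_{it}=P_t^{\rm NEM}(\sum_iz_{it})$ almost surely. ∎

### Two Lemmas for Theorem 1

Fix $N$ and the first $N$ members. We first use knowledge of all $N$ members to construct affordable legacy benefits. We then show that Legacy NEM never promises more than this construction does.

For $i\le m\le N$, define
$$y_i^m=\phi_i(p^m),\qquad r_i^m=\min_{i\le k\le m}y_i^k,\qquad B^m=v_m-\sum_{i\le m}r_i^m.$$
Thus $r_i^m$ is the lowest benefit that marginal pricing has given member $i$ up to size $m$, and $B^m$ is the gain in excess of these lows. We have $\sum_{i\le m}y_i^m=v_m$, so $B^m\ge0$. Also, $r_i^m$ is nonincreasing in $m$, and $0\le r_i^m\le y_i^i\le\Delta_i$ by (2).

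The next lemma says that the single amount $B^m$ pays for a return to any earlier marginal-price allocation.

**Lemma 2 (One reserve suffices).** *Let $n\le k\le m\le N$, and let $a_i\ge r_i^m$ for all $i\le n$. Then*
$$\sum_{i\le n}\max\{y_i^k,a_i\}\le B^m+\sum_{i\le n}a_i.$$

*Proof.* For $i\le k$ we have $y_i^k\ge r_i^m$. Hence $\max\{y_i^k,a_i\}\le a_i+(y_i^k-r_i^m)$ for $i\le n$, and
$$\sum_{i\le n}(y_i^k-r_i^m)\le\sum_{i\le k}(y_i^k-r_i^m)=v_k-\sum_{i\le k}r_i^m=B^m-\sum_{k<i\le m}(\Delta_i-r_i^m)\le B^m.\qquad∎$$

We now regard $B^m$ as a purchase price and $r_i^m$ as a rent. For $\theta\in[0,1]$ and $n\le N$, let
$$F_n(\theta)=\min_{n\le m\le N}\Big\{\theta B^m+\sum_{i\le n}r_i^m\Big\}.\tag{5}$$
Let $m_n(\theta)$ be the largest minimizer, and put $a_n(\theta)=r_n^{m_n(\theta)}$. Let $k_n(\theta)$ be the smallest $k\in\{n,\dots,m_n(\theta)\}$ with $y_n^k=a_n(\theta)$. These are step functions of $\theta$ with finitely many pieces. Choosing $m=n$ in (5) shows that
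$$0\le F_n(\theta)\le v_n-(1-\theta)B^n.\tag{6}$$

**Lemma 3 (Cost at a fixed $\theta$).** *For every $n\le N$ and all but finitely many $\theta$,*
$$\sum_{i\le n}\max\big\{y_i^{k_n(\theta)},a_i(\theta)\big\}\le F_n(\theta)+F_n'(\theta).$$

*Proof.* Suppress $\theta$. We first show that $m_n\ge m_{n-1}$ for $n\ge2$. This is clear if $m_{n-1}=n-1$. Otherwise, take any $m$ with $n\le m<m_{n-1}$. The objective for $n-1$ is no smaller at $m$ than at $m_{n-1}$, and $r_n^m\ge r_n^{m_{n-1}}$. So the objective for $n$ is also no smaller at $m$, and $m$ is not its largest minimizer.

It follows that $a_i=r_i^{m_i}\ge r_i^{m_n}$ for all $i\le n$. By Lemma 2 with $k=k_n$ and $m=m_n$, the left side of the claim is at most $B^{m_n}+\sum_{i\le n}a_i$.

The function $F_n$ is a minimum of finitely many affine functions, so $F_n'=B^{m_n}$ at all but finitely many points.

For $n\ge2$, the index $m_n$ is admissible in the definition of $F_{n-1}$, so $F_n\ge F_{n-1}+a_n$. Also $F_1\ge a_1$, because $B^{m_1}\ge0$. Summing gives $\sum_{i\le n}a_i\le F_n$. ∎

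### Proof of Theorem 1

Let $\alpha=\alpha^*(\kappa)$. We construct prices $\hat q^n\in\mathcal P$ and numbers $\hat\ell_n$, for $n\le N$, such that
$$\hat\ell_n\ge\max\{\kappa\Delta_n,\ \alpha\phi_n(\hat q^n)\},\tag{7}$$
$$\sum_{i\le n}\max\{\alpha\phi_i(\hat q^n),\hat\ell_i\}\le v_n.\tag{8}$$

*Case 1: $\kappa\ge1/2$.* Take $\hat q^n=p^n$ and $\hat\ell_n=\kappa\Delta_n$. Since $\alpha=1-\kappa\le\kappa$, (7) follows from (2). The sum in (8) is at most $\alpha v_n+\kappa v_n=v_n$.

*Case 2: $\kappa<1/2$.* Put
$$s=\frac{1-2\kappa}{1-\kappa},\qquad \omega(\theta)=(1-\kappa)e^{\theta-s}.$$
Then $(1-\kappa)(1-s)=\kappa$ and $\kappa+\int_0^s\omega=\alpha$. Define
$$\hat q^n=\frac1\alpha\Big(\kappa p^n+\int_0^s\omega(\theta)\,p^{k_n(\theta)}d\theta\Big),\qquad \hat\ell_n=\kappa\Delta_n+\int_0^s\omega(\theta)\,a_n(\theta)\,d\theta.$$
The price $\hat q^n$ is a finite convex combination of elements of $\mathcal P$. By convexity, for $i\le n$,
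$$\alpha\phi_i(\hat q^n)\le\kappa y_i^n+\int_0^s\omega(\theta)\,y_i^{k_n(\theta)}d\theta.\tag{9}$$
Since $y_n^n\le\Delta_n$ and $y_n^{k_n(\theta)}=a_n(\theta)\ge0$, (9) with $i=n$ gives (7).

For (8), apply Lemma 2 with $k=m=n$ and $a_i=\Delta_i$. This yields $\sum_{i\le n}\max\{y_i^n,\Delta_i\}\le v_n+B^n$. Using (9), Lemma 3, the identity $\omega'=\omega$, and (6), we obtain
$$\begin{aligned}\sum_{i\le n}\max\{\alpha\phi_i(\hat q^n),\hat\ell_i\}&\le\kappa\sum_{i\le n}\max\{y_i^n,\Delta_i\}+\int_0^s\omega\sum_{i\le n}\max\{y_i^{k_n},a_i\}\,d\theta\\&\le\kappa(v_n+B^n)+\int_0^s\omega\,(F_n+F_n')\,d\theta\\&=\kappa(v_n+B^n)+(1-\kappa)F_n(s)-\omega(0)F_n(0)\\&\le\kappa(v_n+B^n)+(1-\kappa)\big(v_n-(1-s)B^n\big)=v_n.\end{aligned}$$

*Comparison with Legacy NEM.* We show by induction on $n\le N$ that (4) has a solution and that $\ell_n\le\hat\ell_n$. Suppose $\ell_i\le\hat\ell_i$ for all $i<n$. By (7) and (8), the pair $(\hat\ell_n,\hat q^n)$ is feasible in (4). By Lemma 1, the feasible set is a closed subset of the weakly compact set $[0,v_n]\times\mathcal P$. The minimum is therefore attained, and $\ell_n\le\hat\ell_n$. The mechanism does not depend on $N$, and $N$ was arbitrary, so (4) always has a solution.

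*The axioms.* Axiom 1 holds because the slack is distributed. For $n=1$, the constraints force $\ell_1=0=v_1$, so there is no slack. Every member receives at least $\alpha\phi_i(q^n)$, so (1) gives
$$x^n(S)\ge\alpha\sum_{i\in S}\phi_i(q^n)\ge\alpha v(S),$$
which is Axiom 2. Axioms 3 and 4 follow from $x_i^n\ge\ell_i=x_i^i\ge\kappa\Delta_i$. ∎

### Proof of Corollary 1

Let $y^m$ be a core vector on $[m]$. It is nonnegative, sums to $v_m$, and satisfies $y_m^m\le\Delta_m$. Lemmas 2 and 3 use nothing else.

For $k\ge n$, the restriction of $y^k$ to $[n]$ satisfies all coalition constraints on $[n]$, and so does any convex combination of such restrictions. Repeat the proof of Theorem 1 with $\alpha\phi_i(\hat q^n)$ replaced by $\alpha y_i^n$ in Case 1 and by the right side of (9) in Case 2. The modified program (4) is equivalent to a feasible linear program that is bounded below, so its minimum is attained. ∎

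### Proof of Theorem 2

Take $\pi^+-\pi^-=1$ and an integer $D\ge2$. First $D$ unit consumers join, and then $D^2$ unit producers. The gain of a coalition is the smaller of its numbers of consumers and producers. Suppose that Axioms 2–4 and the weakened Axiom 1 hold. All benefits are then nonnegative.

For $j\le D$, let $b_j$ be the entry benefit of the $j$th producer. This producer adds gain one, so $b_j\ge\kappa$. Just after it joins, Axiom 2 for pairs gives every consumer at least $\alpha-b_j$. Axiom 3 protects the earlier producers. Hence
$$\sum_{i\le j}b_i+D(\alpha-b_j)\le j.\tag{10}$$

Define $h_j=D(1-\alpha)+\sum_{i\le j}(1-b_i)$. Then (10) reads $D(1-b_j)\le h_j$, and so
$$h_j-h_{j-1}=1-b_j\le\min\{h_j/D,\ 1-\kappa\}.$$
Using the first bound up to an index $J\in\{0,\dots,D\}$ and the second afterward gives
$$h_D\le D(1-\alpha)(1-1/D)^{-J}+(1-\kappa)(D-J).\tag{11}$$

After all producers have joined, the gain is $D$, so some producer receives at most $1/D$. Every consumer must then receive at least $\alpha-1/D$. Therefore $\sum_{i\le D}b_i+D\alpha-1\le D$, which is equivalent to $h_D\ge D-1$.

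Suppose the axioms could be met for every $D$. Fix $s\in[0,1]$, take $J=\lfloor sD\rfloor$ in (11), divide by $D$, and let $D\to\infty$. This gives
$$1\le(1-\alpha)e^s+(1-\kappa)(1-s),$$
that is, $\alpha\le1-e^{-s}(\kappa+(1-\kappa)s)$. Minimizing over $s$ gives $\alpha\le\alpha^*(\kappa)$, a contradiction.

If identical members receive equal benefits, every producer ends with at most $1/D$. Axiom 3 then gives $b_1\le1/D$, and (10) with $j=1$ gives $\alpha\le2/D$. This fails for large $D$ whenever $\alpha>0$. ∎

### Proof of Theorem 3

We first recall the representation of [8]. Choose $M>0$ with $M\ge\max_Sv(S)$. For each nonempty coalition $R$, take a core vector on $R$ and extend it by the value $M$ outside $R$. Call these vectors $w^0,\dots,w^L$, where $L+1=2^N-1$. They lie in $[0,M]^N$, and $v(S)=\min_lw^l(S)$.

Now let $w^0,\dots,w^L$ be any vectors in $[0,M]^N$. Set $\pi^+=1/\rho$ and $\pi^-=\gamma=0$. Give each member zero utility and an initially empty BESS share of capacity $M$. Over $2L+2$ intervals, member $i$ has the following fixed profile.

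| Interval | Generation | Load |
|---|---|---|
| $0$ | $w_i^0/\tau$ | $0$ |
| $2l-1\quad(1\le l\le L)$ | $(M-w_i^l)/\tau$ | $0$ |
| $2l\quad(1\le l\le L)$ | $0$ | $\rho(M-w_i^l)$ |
| $2L+1$ | $0$ | $\rho w_i^0$ |

Let $\mu=\min_lw^l(S)$. We claim that the smallest bill of coalition $S$ is $w^0(S)-\mu$.

To attain it, store $\mu$ in interval $0$ and hold it until the last interval. In each pair of intervals $(2l-1,2l)$, store and release a further $M|S|-w^l(S)$. This fits in the capacity $M|S|$ because $\mu\le w^l(S)$. The only import is $\rho(w^0(S)-\mu)$ in the last interval, and it costs $w^0(S)-\mu$.

For the lower bound, we show that every bill is at least $w^0(S)-w^l(S)$ for each $l$. For $l=0$, this holds because bills are nonnegative. For $l\ge1$, put $p_t=0$ for $t<2l$. For $t\ge2l$, put $p_t=1/\rho$ in load intervals and $p_t=\tau$ in generation intervals. These prices lie between the two NEM rates, and for $t\ge2l$ they satisfy
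$$p_t\big([u]^+/\tau-\rho[u]^-\big)\ge u\quad\text{for all }u.$$
At these prices, the generation and load of each later pair of intervals cancel. Thus the bill is at least
$$\sum_tp_t\sum_{i\in S}z_{it}\ \ge\ M|S|-w^l(S)+w^0(S)+\sum_{t\ge2l}\sum_{i\in S}u_{it}\ \ge\ w^0(S)-w^l(S),$$
since stored energy can fall by at most $M|S|$. This proves the claim.

The gain of $S$ is consequently $\min_lw^l(S)-\sum_{i\in S}\min_lw_i^l$. For the vectors chosen at the start, this equals $v(S)$. ∎

### Proof of Theorem 4

*Without storage: achievability.* Let $\zeta_{it}(\theta)$ be an optimal net consumption of member $i$ at the price $\theta$ in interval $t$. It is nonincreasing in $\theta$, and the member's optimal surplus has derivative $-\zeta_{it}(\theta)$ almost everywhere. The minimum of a coalition's total surplus over $[\pi_t^-,\pi_t^+]$ is therefore its value at $\pi_t^-$ minus $\int_{\pi_t^-}^{\pi_t^+}[\sum_{i\in S}\zeta_{it}]^+d\theta$. Subtracting the singleton values gives
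$$v(S)=\mathbb E\sum_t\int_{\pi_t^-}^{\pi_t^+}\min\Big\{\sum_{i\in S}[\zeta_{it}(\theta)]^+,\ \sum_{i\in S}[\zeta_{it}(\theta)]^-\Big\}d\theta.$$

It suffices to allocate each integrand. Let $C_i=\sum_{j\le i}[\zeta_{jt}]^+$ and $G_i=\sum_{j\le i}[\zeta_{jt}]^-$. In community $[n]$, give member $i$
$$\tfrac12\min\big\{[\zeta_{it}]^+,[G_n-C_{i-1}]^+\big\}+\tfrac12\min\big\{[\zeta_{it}]^-,[C_n-G_{i-1}]^+\big\}.$$
These amounts are nonnegative and nondecreasing in $n$, and they sum to $\min\{C_n,G_n\}$. Every member on the side with the smaller total receives half its quantity, so every coalition receives at least half its integrand. Integrating gives Axioms 1, 2, and 3′ with $\alpha=1/2$.

*Without storage: converse.* A unit producer and a unit consumer join and share a gain of one. A copy of the better-paid member then joins and adds no gain. By Axioms 1 and 3′ and nonnegativity, it receives zero and the other benefits do not change. The newcomer and the worse-paid member receive at most $1/2$ together, although their gain is one.

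*With storage: achievability.* Let $x_i^n=\sum_{m=i}^n\Delta_m/m$. Axioms 1 and 3′ hold because $\Delta_m\ge0$, and Axiom 2 holds for singletons. Let $S\subseteq[n]$ have at least two members, and let $i$ be its earliest. From (1) and nonnegativity of the functions $\phi_j$, we have $v_n\ge v_{i-1}+v(S)$. Since $2/n\ge1/(n-1)$,
$$x^n(S)\ge\sum_{m=i}^{n-1}\frac{\Delta_m}{m}+\frac{2\Delta_n}{n}\ge\frac{v_n-v_{i-1}}{n-1}\ge\frac{v(S)}{N-1}.$$

*With storage: converse.* Use the construction in the proof of Theorem 3 with $M=1$ and $L=N-2$. For $i\le N-1$, set $w_i^l=1$ if $l=i-1$ and $w_i^l=0$ otherwise. These members have total gain one, so some member $j$ receives at most $1/(N-1)$.

Now admit member $N$, with $w_N^{j-1}=0$ and $w_N^l=1$ for all other $l$. The data of the earlier members do not depend on $j$. The community's gain remains one, so the newcomer receives zero and no benefit changes. Since $v(\{j,N\})=1$, Axiom 2 forces $\alpha\le1/(N-1)$. ∎
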